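# A STOCHASTIC APPROXIMATION WITH FIXED SAMPLE SIZE THAT MATCHES THE BATCH ESTIMATOR WITHOUT MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Let $\{Y_k\}$ be a stationary ergodic sequence, let $\theta$ be a root of $M(x)=\mathrm E\Phi(x,Y_k)$, and put $S_n=\sum_{k\le n}\Phi(\theta,Y_k)$. We give a Robbins–Monro type procedure that must be told the sample size $n$, but needs no other tuning, observes one response per step and stores no matrix.

Suppose that $\Phi$ is locally Lipschitz (with a moment condition) and differentiable at $\theta$, that the eigenvalues of $H=M'(\theta)$ have positive real parts, and that the mean flow carries the starting point to $\theta$. Suppose also that $S_n=O(b_n)$ in $L^p$, where $1<p\le2$ and $b_n$ grows like a power of $n$ with exponent in $(0,1)$. Then the estimate equals $\theta-H^{-1}S_n/n+o_P(b_n/n)$, as does a consistent root of the full empirical equation. No mixing condition is used. Under global bounds on $\Phi$ and uniform integrability, the expansion also holds in $L^p$.

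In contrast, for every gain sequence with $\gamma_k\downarrow0$ and $k\gamma_k$ non-decreasing, Polyak–Ruppert averaging fails to be $\sqrt n$-consistent for some such problem with $b_n=\sqrt n$.

## 1. Introduction.

Let $\{Y_k\}$ be dependent random elements and let $\Phi(x,y)$ be an $\boldsymbol R^N$-valued function. We wish to find a root $\theta\in\boldsymbol R^N$ of

$$M(x)=\mathrm E\Phi(x,Y_k)=0. \tag{1.1}$$

At time $k$ we choose a point $X_k$ and see only the response $Z_k=\Phi(X_k,Y_k)$. The procedure of Robbins and Monro [12] is

$$X_{k+1}=X_k-\gamma_kZ_k, \tag{1.2}$$

and its classical theory rests on the identity

$$\mathrm E[Z_k\mid X_1,\dots,X_k]=M(X_k). \tag{1.3}$$

Watanabe [19] proved almost sure and mean-square convergence without (1.3), for a moving root, under summable $\phi$-mixing conditions. Behind this lies the question of how much is lost with (1.3). A statistician who could store the data and solve $\sum_{k\le n}\Phi(x,Y_k)=0$ would, for smooth $\Phi$, obtain

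$$\theta-H^{-1}S_n/n+\text{smaller terms},\qquad H=M'(\theta),\quad S_n=\sum_{k=1}^n\Phi(\theta,Y_k), \tag{1.4}$$

and would need only the ergodic theorem to prove it. We ask whether a procedure as simple as (1.2) can do the same.

For linear problems with gains $1/k$, laws of large numbers suffice for consistency [18]. With gains $a/k$ there are also invariance principles under weak dependence [2, 13]. But the right rate then requires $a$ to be large relative to the unknown $H$. Attaining (1.4) requires the matrix gain $H^{-1}/k$, which has to be estimated, as in [17].

Averaging the iterates [11, 14] removes both difficulties under (1.3). It has been extended to mixing sequences [20] and to Markov chains satisfying a drift condition [4]. Recent work on dependent regression data [15] uses a framework not comparable with stationarity. Dependence is also known to bias the average [7, 10]. For independent data, the batch estimator can be matched in one pass by variance reduction [5]. We know of no earlier procedure that attains (1.4) without a matrix gain when nothing beyond ergodicity is assumed about the dependence of the random Jacobian.

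Our procedure is the following. Given a large $n$, put

$$\lambda=(\log n)^{2/3},\qquad n_0=\lceil ne^{-\lambda}\rceil,\qquad n_1=\lceil ne^{-\lambda/2}\rceil,\qquad n_2=\lfloor n/2\rfloor,$$

$$a_k=\frac{\log(n/k)}k\ \ (k\ge n_0),\qquad a_k=a_{n_0}\ \ (k<n_0),\qquad c_k=\frac1{n-k+n_0},$$

and $G_k=\sum_{i=n_1+1}^kZ_i$. Starting from a constant vector $X_1$, let

$$\begin{cases}X_{k+1}=X_k-a_kZ_k, & 1\le k<n_2,\\ X_k=X_{n_2}-c_kG_{k-1}, & n_2<k\le n,\end{cases}\qquad\quad \hat\theta_n=\frac1{n-n_1}\sum_{k=n_1+1}^nX_k. \tag{1.5}$$

Thus the gain decreases in the first stage and increases in the second. The memory and the work per step are $O(N)$.

Under the conditions listed in the Summary, we prove that $\hat\theta_n$ has the expansion (1.4). Any limit law of $S_n/b_n$, Gaussian or not, therefore passes to $\hat\theta_n$, although the procedure knows neither $H$ nor $b_n$. The results have three limitations: $n$ is fixed in advance, the data are stationary (which [19] does not require), and convergence is in probability or in $L^p$ rather than almost sure.

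The idea is visible when $Z_k=A_k(X_k-\theta)+\xi_k$. Summation gives

$$\sum Z_k=\sum\xi_k+H\sum(X_k-\theta)+\sum(A_k-H)(X_k-\theta).$$

Take $b_n=\sqrt n$. The average of the $X_k$ satisfies (1.4) if the left side and the last sum are both $o_P(\sqrt n)$. Ergodicity makes the last sum only $o_P(\sum|X_k-\theta|)$. Ordinary averaging controls the left side by using large gains, which make $\sum|X_k-\theta|$ much larger than $\sqrt n$. In (1.5) the second stage drives the accumulated response to zero at the single time $n$, like the drift of a Brownian bridge, at a total cost of $O_P(\sqrt n)$. The logarithm in $a_k$ keeps the cost of the first stage at the same order for every $H$.

Several ingredients have precedents. Feedback of accumulated responses is due to Bather [1]. Spreading past deviations over the remaining time is used in dynamic pricing [8]. Rapidly decreasing gains that depend on $n$ are studied in [6]. Lemmas 1, 2 and 4 use the standard averaging and perturbed test function methods [9].

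Section 2 contains notation and three lemmas, and Section 3 the assumptions. Section 4 proves the expansion in probability and in $L^p$, and shows that ordinary averaging does not have it. Section 5 gives examples.

## 2. Notations and lemmas.

Throughout, $\{Y_k\}_{k\in\boldsymbol Z}$ is strictly stationary and ergodic. We call a sequence *stationary* if its $k$-th term is a fixed measurable function of $(Y_{k+i})_{i\in\boldsymbol Z}$. Birkhoff's theorem applies to such sequences in both directions of time.

We write $|\cdot|$ for the norm of an inner product $\langle\cdot,\cdot\rangle$ on $\boldsymbol R^N$ and for the associated operator norm, and put $\|U\|_p=(\mathrm E|U|^p)^{1/p}$. In matrix products, larger indices stand on the left. Constants $C$ do not depend on $n$ or on time indices.Put

$$t_k=\frac{\max(k,n_0)}n\quad(1\le k\le n_2),\qquad t_k=\frac{n-k+n_0}n\quad(n_2<k\le n+1).$$

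On their respective stages, $a_k=\log(1/t_k)/(nt_k)$ and $c_k=1/(nt_k)$. All gains are at most $n^{-1+o(1)}$, and for large $n$

$$0\le a_k-a_{k+1}\le Ca_k^2,\quad c_{k+1}-c_k=c_kc_{k+1},\quad \sum a_k+\sum c_k\le C\lambda^2,\quad \sum_{k=n_0}^{n_1}a_k\ge\frac{\lambda^2}3. \tag{2.1}$$

For every $\alpha>0$ there is a $C$ such that

$$\begin{aligned}\exp\Big(-\alpha\sum_{j<i<k}a_i\Big)&\le C\,t_j/t_k &&(1\le j<k\le n_2),\\ \exp\Big(-\alpha\sum_{j<i<k}c_i\Big)&\le C\,(t_k/t_j)^\alpha &&(n_2\le j<k\le n+1).\end{aligned} \tag{2.2}$$

The first bound holds because $\alpha a_i\ge1/i$ for $n_0\le i\le ne^{-1/\alpha}$, while the sum of $1/i$ over the larger $i\le n$ is bounded. The second follows by comparison with an integral.

**LEMMA 1.** *Let $\{A_k\}$ be a stationary sequence of matrices in $L^q$, $1\le q<\infty$, with mean $H$. For every $\varepsilon>0$ there are stationary sequences $\{D_k\}$ and $\{E_k\}$ such that $D_k$ is bounded, $\|E_k\|_q\le\varepsilon$ and*

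$$A_k-H=D_{k+1}-D_k+E_k.$$

PROOF. Consider one entry at a time. An element of the dual of $L^q$ that annihilates $D_1-D_0$ for every bounded stationary $\{D_k\}$ is shift invariant. By ergodicity it is constant, so it annihilates every variable of mean zero. The Hahn–Banach theorem finishes the proof.

**LEMMA 2.** *Let $\{A_k\}$ and $\{\delta_k\}$ be stationary and integrable, with $\delta_k\ge0$ and $\mathrm EA_k=H$. Suppose that, for some $\alpha>0$,*

$$\langle w,Hw\rangle\ge4\alpha|w|^2\quad\text{for all }w,\qquad \mathrm E\delta_k\le\alpha/2.$$

*Let $\varepsilon>0$, and let $s=s(n)\le n_0$ tend to infinity with $sa_s$ bounded. Then, with probability tending to one, the following hold for all matrices $B_i$ with $|B_i-A_i|\le\delta_i$:*

(i) $\big|\prod_{s\le i<k}(I-a_iB_i)\big|\le3\exp\big(-\alpha\sum_{s\le i<k}a_i\big)$ *for* $s\le k\le n_2$;

(ii) $\big|\prod_{j<i<k}(I-a_iB_i)\big|\le Ct_j^{1-\varepsilon}/t_k$ *for* $s\le j<k\le n_2$;

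(iii) $\big|\prod_{j<i<k}(I-c_iB_i)\big|\le C(t_k/t_j)^\alpha$ *for* $n_2\le j<k\le n+1$.

PROOF. Apply Lemma 1 with $\mathrm E|E_k|\le\alpha/2$. Let $\gamma_i$ stand for either $a_i$ or $c_i$, and put $P_i=I+\gamma_iD_i$. Since $D_i$ is bounded, (2.1) gives

$$P_{i+1}(I-\gamma_iB_i)P_i^{-1}=I-\gamma_iH-\gamma_i(B_i-A_i+E_i)+O\big(\gamma_i^2(1+|B_i|)\big).$$

Also $|I-\gamma_iH|\le1-4\alpha\gamma_i+C\gamma_i^2$. Put

$$f_i=-4\alpha+\delta_i+|E_i|+\kappa(1+|A_i|+\delta_i),$$

with $\kappa>0$ so small that $\mathrm Ef_i\le-2\alpha$. The gains tend to zero uniformly, so for large $n$

$$\Big|\prod_{i=j}^k(I-\gamma_iB_i)\Big|\le2\exp\Big(\sum_{i=j}^k\gamma_if_i\Big). \tag{2.3}$$

Let $F_k=\sum_{i=1}^k(f_i-\mathrm Ef_i)$. By Birkhoff's theorem, $\varepsilon_n=\sup_{k\ge s-1}|F_k|/k\to0$ a.s. Since $a_i$ is non-increasing, summation by parts gives, for $s\le j\le k$,

$$\sum_{i=j}^ka_i(f_i-\mathrm Ef_i)=a_kF_k-a_jF_{j-1}+\sum_{i=j}^{k-1}(a_i-a_{i+1})F_i\le\varepsilon_n\Big(2ja_j+\sum_{i=j}^ka_i\Big).$$

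When $\varepsilon_n\le\alpha$, the right side of (2.3) is therefore at most $2\exp(2\varepsilon_nja_j-\alpha\sum_{i=j}^ka_i)$. Taking $j=s$ proves (i). Statement (ii) follows from $ja_j\le\log(1/t_j)$ and (2.2).

For (iii), put $F'_k=\sum_{i=k}^n(f_i-\mathrm Ef_i)$ and $\varepsilon_n'=\max_{n_2<k\le n}c_k|F'_k|$. By stationarity, Birkhoff's theorem in reversed time and $n_0\to\infty$, we have $\varepsilon_n'\to0$ in probability. Moreover

$$\sum_{i=j}^kc_i(f_i-\mathrm Ef_i)=c_jF'_j-c_kF'_{k+1}+\sum_{i=j+1}^kc_{i-1}c_iF'_i\le\varepsilon_n'\Big(2+\sum_{i=j}^kc_i\Big).$$

Now use (2.3) and (2.2).

**LEMMA 3.** *Let $T_0=0$ and $\|T_k-T_j\|_p\le C(k-j)^{1-h}$ for $0\le j<k\le n$, where $p>1$ and $h>0$. Then $\mathrm E\max_{k\le n}|T_k|\le Cn^{1-h'}$ for some $h'>0$.*

PROOF. For every integer $m\ge1$,

$$\max_{k\le n}|T_k|\le\sum_{j\le n/m}|T_{jm}-T_{(j-1)m}|+m\max_{k\le n}|T_k-T_{k-1}|.$$

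The right side has mean at most $Cnm^{-h}+Cmn^{1/p}$. Take $m=\lfloor n^{(1-1/p)/2}\rfloor$.

## 3. Assumptions.

As in [19], we let the root move. We also allow a martingale term, which will cover discontinuous responses. The response at time $k$ is

$$Z_k=\Phi(X_k-\theta_k+\theta,\,Y_k)+\eta_k, \tag{3.1}$$

where $\Phi$ is measurable and the roots $\theta_1=\theta,\theta_2,\dots,\theta_n$ are non-random. The $\theta_k$ and $\eta_k$ may depend on $n$. Put

$$\xi_k=\Phi(\theta,Y_k),\qquad S_m=\sum_{k=1}^m\xi_k,\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k.$$

Fix $1<p\le2$ and $q=p/(p-1)$. The first three conditions concern the equation.

**A1:** For every $R$, $\Phi(\cdot,y)$ is Lipschitz on $\{|x-\theta|\le R\}$ with a constant $L_R(y)$ such that $L_R(Y_k)\in L^q$.

**A2:** $\Phi(\cdot,Y_k)$ is a.s. differentiable at $\theta$, with derivative $A_k$. All eigenvalues of $H=\mathrm EA_k$ have positive real parts.

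**A3:** $\mathrm E\xi_k=0$, and the solution of $\dot x=-M(x)$, $x(0)=X_1$, tends to $\theta$ as $t\to\infty$.

The next three concern the sizes of the noise and of the motion.

**B1:** $\|S_m\|_p=O(b_m)$, where $b_m>0$ and, for some $h>0$, $b_m/m^h$ is non-decreasing and $b_m=O(m^{1-h})$.

**B2:** $\max_{k<n}|\theta_{k+1}-\theta_k|=O(b_n/n^2)$.

**B3:** Either all $\eta_k$ vanish, or $\sqrt m=O(b_m)$ and the following holds. For every $r>0$, the variables $\eta_k1\{|X_k-\theta_k|\le r\}$ are martingale differences with second moments at most $v(r)<\infty$. Here $v$ does not depend on $k$ or $n$, and $v(r)\to0$ as $r\to0$.

The last two are used only in Theorem 2.

**C1:** All $\eta_k$ vanish, and there are constants $\alpha_0,\alpha_1>0$ such that, for all $w$ and $y$,

$$\langle w,\Phi(\theta+w,y)-\Phi(\theta,y)\rangle\ge\alpha_0|w|^2,\qquad|\Phi(\theta+w,y)-\Phi(\theta,y)|\le\alpha_1|w|.$$

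**C2:** The variables $|S_m/b_m|^p$ are uniformly integrable.

REMARKS. (1) B1 involves only the noise at the root. The averages of $A_k$, and of $\Phi(x,Y_k)$ for $x\ne\theta$, may converge arbitrarily slowly. No invariance principle for $S_m$ is required.

(2) A1 to A3 impose no growth or monotonicity condition. C1 plays the part of the global bounds in the mean-square theorem of [19].

(3) Put $\Psi_k(w)=\Phi(\theta+w,Y_k)-\xi_k$ and

$$\delta_k(r)=\sup_{0<|w|\le r}|\Psi_k(w)-A_kw|/|w|.$$

By A1, A2 and dominated convergence,

$$\|\delta_k(r)\|_q\to0\qquad(r\to0). \tag{3.2}$$

In particular $H=M'(\theta)$.

(4) Let $\theta_n^*$ be a consistent solution of $\sum_{k\le n}\Phi(x,Y_k)=0$. By (3.2) and Birkhoff's theorem, $S_n+n(H+o_P(1))(\theta_n^*-\theta)=0$. Hence

$$\theta_n^*=\theta-H^{-1}S_n/n+o_P(b_n/n). \tag{3.3}$$

This is the expansion we have to match.

## 4. Results.

Assume A1 to A3 and B1 to B3. Neither these conditions nor (1.5) depend on the choice of inner product. By Lyapunov's theorem we may therefore choose it so that $\langle w,Hw\rangle\ge4\alpha|w|^2$ for some $\alpha>0$.

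Fix $R$ with $|x(t)-\theta|\le R-1$ for all $t\ge0$, and fix $0<r\le1$ with $\mathrm E\delta_k(r)\le\alpha/2$. Write

$$e_k=X_k-\theta_k,\qquad L_k=1+L_R(Y_k),\qquad T_k=\sum_{i=1}^k\big(\xi_i+\eta_i1\{|e_i|\le R\}\big).$$

By B1 and B3,

$$\|T_k-T_j\|_p\le Cb_{k-j}\le C\Big(\frac{k-j}n\Big)^hb_n\qquad(0\le j<k\le n). \tag{4.1}$$

Since all gains are at most $n^{-1+o(1)}$, Lemma 3 gives

$$(a_1+c_n)\max_{k\le n}|T_k|=o_P(1). \tag{4.2}$$

We first bring the process near the root.

**LEMMA 4.** *Let $\tau>0$ and $s=\lceil\tau/a_1\rceil$. Then $s\le n_0$ for large $n$, and $e_s\to x(\tau)-\theta$ in probability.*

PROOF. Put $a=a_1$. Since $n_0a\to\infty$, we have $s\le n_0$ for large $n$, so the gain equals $a$ up to time $s$. Let $y_k=x((k-1)a)-\theta$. As long as $|e_1|,\dots,|e_k|\le R$,

$$e_{k+1}-y_{k+1}=-a\sum_{i\le k}\big(\Psi_i(e_i)-\Psi_i(y_i)\big)-\rho_k,$$

where

$$\rho_k=a\sum_{i\le k}\Psi_i(y_i)-\int_0^{ka}M(x(t))\,dt+aT_k+\theta_{k+1}-\theta.$$

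For each fixed $w$, Birkhoff's theorem gives $\max_{k\le s}a\big|\sum_{i\le k}(\Psi_i(w)-M(\theta+w))\big|\to0$. Approximate $x(\cdot)$ uniformly by step functions, and use $a\sum_{i\le s}L_i=O_P(1)$, (4.2) and B2. This shows that $\max_{k<s}|\rho_k|=o_P(1)$.

By Gronwall's inequality, up to and including the first time $k\le s$ at which $|e_k|>R$,

$$|e_k-y_k|\le\max_{j<s}|\rho_j|\,\exp\Big(a\sum_{i\le s}L_i\Big)=o_P(1).$$

Since $|y_k|\le R-1$, with probability tending to one there is no such time. The lemma follows.

Now put

$$\beta=\min(\alpha,h/2),\qquad\varphi_k=\frac{b_n}n\,t_k^{\beta-1}.$$

Then

$$\sum_{k\le n}\varphi_k\le Cb_n,\qquad\max_{k\le n}\varphi_k\le e^\lambda b_n/n\to0. \tag{4.3}$$

**LEMMA 5.** *There are a random variable $W=O_P(1)$ and random vectors $\zeta_k$ with $\|\zeta_k\|_p\le C\varphi_k$ such that, with probability tending to one,*

$$|e_k|\le W\varphi_k+|\zeta_k|\qquad(n_1<k\le n). \tag{4.4}$$

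*Moreover*

$$\max_{n_1<k\le n}|e_k|=o_P(1),\qquad G_n=o_P(b_n),\qquad\sum_{n_1<k<n}|e_{k+1}-e_k|=O_P(\lambda^2). \tag{4.5}$$

PROOF. Choose $\tau>0$ with $|x(\tau)-\theta|<r/8$, and let $s$ be as in Lemma 4. If $0<|e_k|\le r$, put

$$B_k=A_k+\big(\Psi_k(e_k)-A_ke_k\big)\langle e_k,\cdot\rangle/|e_k|^2.$$

Otherwise put $B_k=A_k$. Then $|B_k-A_k|\le\delta_k(r)$ and $|B_k|\le3L_k$. Whenever $|e_k|\le r$ we have

$$Z_k=B_ke_k+T_k-T_{k-1}. \tag{4.6}$$

Keep these $B_k$ and $T_k$. Consider the auxiliary process that starts from $e_s$ at time $s$ and follows (1.5), with its responses *defined* by (4.6). If it stays in the ball of radius $r$ up to time $n$, then by induction it coincides with the true process.

It therefore suffices to prove the lemma for the auxiliary process and to show that it stays in this ball with probability tending to one. We keep the same letters for it. We work on the event of Lemma 2, with $\delta_k=\delta_k(r)$ and $\varepsilon=h/4$.

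*First stage.* For $s\le k\le n_2$ put $\zeta_k=-a_kT_{k-1}$ and $w_k=e_k-\zeta_k$. By (4.1),

$$\|\zeta_k\|_p\le C\frac{b_n}n\,t_k^{h-1}\log(1/t_k)\le C\varphi_k.$$

From (1.5) and (4.6) we get $w_{k+1}=(I-a_kB_k)w_k+u_k$, where

$$u_k=a_k^2B_kT_{k-1}-(a_k-a_{k+1})T_k-(\theta_{k+1}-\theta_k).$$

Hölder's inequality, (2.1), (4.1) and B2 give

$$\mathrm E|u_k|\le Cb_nn^{-2}\,t_k^{h-2}\log^2(1/t_k).$$

Iterate the recursion, using Lemma 2(i), (ii) and $t_j/t_k\le(t_j/t_k)^{1-\beta}$. This yields

$$|w_k|\le3|w_s|\exp\Big(-\alpha\sum_{s\le i<k}a_i\Big)+W_1\varphi_k,\qquad W_1=\frac{Cn}{b_n}\sum_{s\le j<n_2}t_j^{1-\beta-h/4}|u_j|. \tag{4.7}$$

Since $\beta\le h/2$,

$$\mathrm EW_1\le\frac Cn\sum_{j<n_2}t_j^{h/4-1}\log^2(1/t_j)\le C.$$

By Lemma 4 and (4.2), $|w_s|\le r/4$ with probability tending to one. Then (4.7), (4.2) and (4.3) give $\max_{s\le k\le n_2}|e_k|\le3r/4+o_P(1)$.

For $k>n_1$, the first term in (4.7) is at most $re^{-\alpha\lambda^2/3}$ by (2.1). This is eventually less than $\varphi_k$, because $\lambda^2/\log n\to\infty$. Hence

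$$|e_k|\le(1+W_1)\varphi_k+|\zeta_k|\qquad(n_1<k\le n_2). \tag{4.8}$$

*Second stage.* For $k>n_2$ put

$$\zeta_k=c_k(T_n-T_{k-1}),\qquad z_k=e_{n_2}+\theta_{n_2}-\theta_k,\qquad Q_k=G_{k-1}+T_n-T_{k-1}.$$

Then $Q_{n+1}=G_n$, and for $n_2<k\le n$

$$e_k=z_k+\zeta_k-c_kQ_k,\qquad Q_{k+1}=(I-c_kB_k)Q_k+B_k(z_k+\zeta_k). \tag{4.9}$$

By (4.1), $\|\zeta_k\|_p\le C(b_n/n)t_k^{h-1}\le C\varphi_k$. By (4.8) and B2, $\max_k|z_k|=O_P(b_n/n)$. By (4.8), (4.3) and Hölder's inequality,

$$Q_{n_2+1}=T_n-T_{n_1}+\sum_{n_1<k\le n_2}B_ke_k=O_P(b_n).$$

Lemma 2(iii), with $\beta\le\alpha$, now gives

$$|Q_k|\le W_2\,t_k^\beta b_n,\qquad W_2=\frac C{b_n}\Big(|Q_{n_2+1}|+\sum_{n_2<j\le n}t_j^{-\beta}L_j(|z_j|+|\zeta_j|)\Big). \tag{4.10}$$

Here $W_2=O_P(1)$, because

$$\mathrm E\sum_jt_j^{-\beta}L_j\le Cn,\qquad\mathrm E\sum_jt_j^{-\beta}L_j|\zeta_j|\le C\frac{b_n}n\sum_jt_j^{h-\beta-1}\le Cb_n.$$

Thus $c_k|Q_k|\le W_2\varphi_k$, and (4.4) follows from (4.8) and (4.9).

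By (4.2), (4.3) and (4.4), $\max_{n_1<k\le n}|e_k|=o_P(1)$. So the auxiliary process does stay in the ball. Taking $k=n+1$ in (4.10) gives $|G_n|\le W_2(n_0/n)^\beta b_n=o_P(b_n)$.

*Total variation.* In the first stage $X_{k+1}-X_k=-a_kZ_k$. For $k>n_2$,

$$X_{k+1}-X_k=c_{k+1}(X_k-X_{n_2}-Z_k).$$

While the process stays in the ball, $|X_k-X_{n_2}|\le C$ and $|Z_k|\le3L_k+|T_k-T_{k-1}|$. The last expression has bounded mean, and the single step between the two stages is bounded. The final assertion of (4.5) now follows from (2.1) and B2.

We come to the main result.

**THEOREM 1.** *Let $\{Y_k\}$ be stationary and ergodic, and let $\hat\theta_n$ be computed by (1.5) from the responses (3.1). Under A1 to A3 and B1 to B3,*

$$\hat\theta_n=\bar\theta_n-H^{-1}\frac{S_n}n+o_P\Big(\frac{b_n}n\Big). \tag{4.11}$$

*In particular, if $S_n/b_n$ converges in law to $\Lambda$, then $(n/b_n)(\hat\theta_n-\bar\theta_n)$ converges in law to $-H^{-1}\Lambda$. If the root is fixed, then $\hat\theta_n-\theta_n^*=o_P(b_n/n)$ for every consistent solution $\theta_n^*$ of $\sum_{k\le n}\Phi(x,Y_k)=0$.*

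PROOF. All sums run over $n_1<k\le n$. By (3.1),

$$G_n=S_n-S_{n_1}+H\sum e_k+\sum\eta_k+\sum\big(\Psi_k(e_k)-He_k\big). \tag{4.12}$$

We have $G_n=o_P(b_n)$ by Lemma 5, and $S_{n_1}=o_P(b_n)$ by B1. We show that the last two sums are also $o_P(b_n)$.

Let $\varepsilon>0$. Choose $r'>0$ with $\|\delta_k(r')\|_q\le\varepsilon$ and, if the $\eta_k$ are present, with $v(r')\le\varepsilon^2$. By (4.5), with probability tending to one, $|e_k|\le r'$ for all $k>n_1$. On this event $\sum\eta_k$ equals $\sum\eta_k1\{|e_k|\le r'\}$, whose $L^2$ norm is at most $C\varepsilon b_n$ by B3.

Next apply Lemma 1 with $\|E_k\|_q\le\varepsilon$. On the same event,

$$\Big|\sum\big(\Psi_k(e_k)-He_k\big)\Big|\le\Big|\sum(D_{k+1}-D_k)e_k\Big|+\sum\big(|E_k|+\delta_k(r')\big)|e_k|.$$

Since $D_k$ is bounded, summation by parts and (4.5) show that the first term on the right is $O_P(\lambda^2)$. This is $o_P(b_n)$, because $b_n\ge b_1n^h$. By (4.4), the second term is at most

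$$(1+W)\sum\big(|E_k|+\delta_k(r')\big)(\varphi_k+|\zeta_k|).$$

By Hölder's inequality and (4.3), the sum here has mean at most $C\varepsilon b_n$. Neither $C$ nor $W$ depends on $\varepsilon$, which is arbitrary.

It follows from (4.12) that $H\sum e_k=-S_n+o_P(b_n)$. Divide by $n-n_1\sim n$ and recall that $S_n=O_P(b_n)$. By B2, the average of $\theta_k$ over $k>n_1$ differs from $\bar\theta_n$ by $o(b_n/n)$. This proves (4.11). The last assertion follows from (3.3).

**THEOREM 2.** *If C1 and C2 hold in addition to the hypotheses of Theorem 1, then*

$$\big\|\hat\theta_n-\bar\theta_n+H^{-1}S_n/n\big\|_p=o(b_n/n).$$

PROOF. By Theorem 1, B2 and C2, it suffices to show that the $p$-th powers of $b_n^{-1}\sum_{k>n_1}|e_k|$ are uniformly integrable.

Use the inner product of C1, and write $\psi=\Psi_k(e_k)$. For $e_k\ne0$ put

$$B_k=|e_k|^{-2}\big(\langle e_k,\psi\rangle I+\psi\langle e_k,\cdot\rangle-e_k\langle\psi,\cdot\rangle\big),$$

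and for $e_k=0$ put $B_k=\alpha_0I$. Then $B_ke_k=\psi$, $|B_k|\le3\alpha_1$, and $\langle w,B_kw\rangle\ge\alpha_0|w|^2$ for all $w$.

So (4.6) always holds, with $T_k=S_k$, and $|I-\gamma B_k|\le e^{-\alpha_0\gamma/2}$ for small $\gamma>0$. By (2.2), the three bounds of Lemma 2 hold surely for large $n$, with $s=1$ and $\alpha=\alpha_0/2$. Consequently (4.7) to (4.10) hold surely for the true process, with $w_1=X_1-\theta$ and with $L_j$ replaced by a constant.

These inequalities bound $b_n^{-1}\sum_{k>n_1}|e_k|$ by a linear combination of $1$ and the variables $|S_k-S_j|/b_{k-j}$. Its coefficients are non-random and non-negative, and their sum is bounded by the estimates already made for $W_1$ and $W_2$. By stationarity, C2 and Jensen's inequality, the $p$-th powers of such combinations are uniformly integrable.

We now show that ordinary averaging has neither property, even when the noise at the root is independent and bounded.

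**THEOREM 3.** *Let $\gamma_k>0$ decrease to zero, with $k\gamma_k$ non-decreasing. Let $\xi_k$ be independent symmetric signs. There is a Borel function $g$, bounded between two positive constants, with the following property. For*

$$Z_k=A_kX_k+\xi_k,\qquad A_k=g(\xi_{k-1},\xi_{k-2},\dots),$$

*and for the process (1.2) started at the root $X_1=0$, the sequence $n^{-1/2}\sum_{k\le n}X_k$ is not bounded in probability.*

PROOF. Suppose first that $k\gamma_k\le K$ for all $k$. Take $g=1/(4K)$. Then $\sum_{k\le n}X_k$ is a linear form in the $\xi_j$, and the coefficient of $\xi_1$ has modulus at least $cn^{3/4}$. By symmetry, the sum is at least this large in modulus with probability at least $1/2$.

Now let $k\gamma_k\to\infty$, and suppose that the sequence is bounded in probability for every $g$ in the complete metric space $\mathcal G=\{g\in L^\infty:1\le g\le2\}$. Fix $\pi>0$. The sets

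$$\Big\{g\in\mathcal G:\ \sup_nP\Big(\Big|\sum_{k\le n}X_k\Big|>K\sqrt n\Big)\le\pi\Big\},\qquad K=1,2,\dots, \tag{4.13}$$

are closed and cover $\mathcal G$. By Baire's theorem there are $K$, $g$ and $\varepsilon>0$ such that $g+\varepsilon\psi$ belongs to the set (4.13) whenever $|\psi|\le1$. In the rest of the proof, $c$ and $C$ depend only on $\{\gamma_k\}$.

Fix $0<\rho<1/2$, let $n$ be large, and put $\gamma=\gamma_n$ and $m=\lfloor\rho n\rfloor$. Then $m\gamma\to\infty$, and $(1-\rho)\gamma\le\gamma_k\le\gamma$ for $n\le k\le n+m$. Let $U_k$ be the bounded stationary solution of

$$U_{k+1}=(1-\gamma A_k)U_k-\gamma\xi_k.$$

It is a fixed function of $\xi_{k-1},\xi_{k-2},\dots$. Taking second and fourth moments in the recursion gives $\gamma/4\le\mathrm EU_k^2\le\gamma$ and $\mathrm EU_k^4\le7\gamma^2$. Hence $\mathrm E|U_k|\ge c\sqrt\gamma$ by Hölder's inequality.

Put $\psi_k=\operatorname{sign}U_k$ and $A_k'=A_k+\varepsilon\psi_k$. Let $X'_k$ be the process (1.2) for $A'_k$, and put $V_k=(X_k-X'_k)/\varepsilon$. Then

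$$V_{k+1}=(1-\gamma_kA'_k)V_k+\gamma_k\psi_kX_k. \tag{4.14}$$

For large $k$ we have

$$\mathrm EX_{k+1}^2\le(1-\gamma_k)\mathrm EX_k^2+\gamma_k^2,\qquad\|V_{k+1}\|_2\le(1-\gamma_k)\|V_k\|_2+\gamma_k\|X_k\|_2.$$

Since $\gamma_k/\gamma_{k+1}\le1+1/k=1+o(\gamma_k)$, induction gives

$$\|X_k\|_2+\|V_k\|_2\le C\sqrt{\gamma_k}. \tag{4.15}$$

Further,

$$X_{k+1}-U_{k+1}=(1-\gamma_kA_k)(X_k-U_k)+(\gamma-\gamma_k)(A_kU_k+\xi_k).$$

For $n\le k\le n+m$ this implies $\mathrm E(X_{k+1}-U_{k+1})^2\le(1-\gamma/2)\,\mathrm E(X_k-U_k)^2+9\rho^2\gamma^2$. Therefore

$$\|X_k-U_k\|_2\le C\sqrt\gamma\,\big(\rho+e^{-\gamma(k-n)/4}\big). \tag{4.16}$$

By (4.14), the sum $J=\sum_{k=n+1}^{n+m}V_k$ can be written as

$$J=\omega V_n+\sum_{j=n}^{n+m-1}\omega_j\psi_jX_j,\qquad\omega_j=\gamma_j\sum_{k=j+1}^{n+m}\ \prod_{j<i<k}(1-\gamma_iA'_i).$$

Here $0\le\omega\le2/\gamma$ and $0\le\omega_j\le2$, and $\omega_j\ge1/8$ when $n+m-j\ge1/\gamma$. Since $\psi_jX_j\ge|U_j|-|X_j-U_j|$, (4.15) and (4.16) give

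$$\mathrm EJ\ge\sqrt\gamma\,(cm-C\rho m-C/\gamma),\qquad\|J\|_2\le Cm\sqrt\gamma.$$

Choose $\rho$ small, depending only on $\{\gamma_k\}$. The Paley–Zygmund inequality then gives $P(J\ge cm\sqrt\gamma)\ge\pi_0$ for large $n$, where $\pi_0>0$ depends only on $\{\gamma_k\}$.

On the other hand, apply (4.13) to $X$ and to $X'$ at the times $n$ and $n+m$. This gives $\varepsilon|J|\le4K\sqrt{2n}$ with probability at least $1-4\pi$. Since $m\sqrt{\gamma/n}\to\infty$, the choice $\pi<\pi_0/4$ leads to a contradiction.

REMARK. Theorem 3 covers all the gains $ak^{-d}$ with $0<d\le1$. The problems it produces satisfy the hypotheses of Theorems 1 and 2, with $p=2$ and $b_m=\sqrt m$.

## 5. Examples.

In these examples the root is fixed.

EXAMPLE 1. Let $\Phi(x,Y_k)=A_k(x-\theta)+\xi_k$. This is the stationary form of Example 2 of [19], and it includes least-squares adaptive filtering. Suppose that $A_k\in L^q$, $\mathrm E\xi_k=0$, and the eigenvalues of $H$ have positive real parts. Then A1 to A3 hold for every $X_1$. The same procedure (1.5) handles each of the following cases, whatever the dependence within the stationary ergodic sequence $\{(A_k,\xi_k)\}$ may otherwise be.

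(a) Let the $\xi_k$ be martingale differences with covariance $\Sigma$. Take $p=2$ and $b_m=\sqrt m$. Sums of stationary ergodic square-integrable martingale differences satisfy the central limit theorem [3], so

$$\sqrt n\,(\hat\theta_n-\theta)\Rightarrow N\big(0,\,H^{-1}\Sigma H^{-\mathsf T}\big).$$

C2 also holds, since $S_m/\sqrt m$ converges in law together with its second moments. Under C1, therefore, $n\mathrm E|\hat\theta_n-\theta|^2\to\operatorname{tr}(H^{-1}\Sigma H^{-\mathsf T})$ in the Euclidean norm.

(b) Let $N=1$ and $\xi_k=g_k^2-1$, where $\{g_k\}$ is a standard stationary Gaussian sequence with covariance asymptotic to $k^{-d}$, $0<d<1/2$. Take $p=2$ and $b_m=m^{1-d}$. Then $S_m/b_m$ converges to a Rosenblatt law [16]. So $n^d(\hat\theta_n-\theta)$ converges to the same law multiplied by $-1/H$.

(c) Let the $\xi_k$ be independent and symmetric stable of index $\nu\in(1,2)$. Take $1<p<\nu$ and $b_m=m^{1/\nu}$. Then $n^{1-1/\nu}(\hat\theta_n-\theta)\Rightarrow-H^{-1}\xi_1$.

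EXAMPLE 2. Let $(U_k,V_k)$ be stationary and ergodic in $\boldsymbol R^N\times\boldsymbol R$, with $\mathrm E|U_k|^4<\infty$. Quantile regression at level $\kappa\in(0,1)$ has the discontinuous response

$$Z_k=U_k\big(1\{V_k\le\langle X_k,U_k\rangle\}-\kappa\big).$$

The case $U_k=1$ is the quantal response problem of [12].

Let $Y_k$ be the history up to time $k$, and put $\mathcal A_k=\sigma(Y_{k-1},U_k)$. Suppose that, given $\mathcal A_k$, the variable $V_k$ has a distribution function $F_k$ with a continuous density $f_k$ bounded by a constant $K$. Let $\theta$ be a point at which $\xi_k=U_k(1\{V_k\le\langle\theta,U_k\rangle\}-\kappa)$ has mean zero. Suppose that $H=\mathrm E\,f_k(\langle\theta,U_k\rangle)U_kU_k^{\mathsf T}$ is positive definite. Put

$$\Phi(x,Y_k)=\xi_k+U_k\big(F_k(\langle x,U_k\rangle)-F_k(\langle\theta,U_k\rangle)\big),\qquad\eta_k=Z_k-\Phi(X_k,Y_k).$$

Then A1 and A2 hold with $p=q=2$ and $L_R=K|U_k|^2$. A3 holds because $M$ is the gradient of a convex function whose only minimizer is $\theta$. Since $X_k$ is $\mathcal A_k$-measurable, the martingale condition in B3 holds with $v(r)=Kr\,\mathrm E|U_k|^3$.

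Hence (4.11) holds whenever B1 does with $b_m\ge\sqrt m$. If $\langle\theta,U_k\rangle$ is the conditional $\kappa$-quantile, the $\xi_k$ are martingale differences, and with no mixing condition

$$\sqrt n\,(\hat\theta_n-\theta)\Rightarrow N\big(0,\ \kappa(1-\kappa)\,H^{-1}\,\mathrm E[U_kU_k^{\mathsf T}]\,H^{-1}\big).$$
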